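# A Strongly Polynomial Algorithm for Column-Discounted Generalized Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The D-matrices of Svensson and Vorobyov form a class of vertical block matrices in which the diagonal entries dominate their *rows*. Their Generalized (Vertical) Linear Complementarity Problems (GLCPs) subsume stopping simple stochastic games. We ask what happens when the diagonal dominates the *columns*. Call a vertical block matrix with $p$ rows and $k$ columns *column-discounted* if all its representative submatrices have a positive diagonal and are strictly column diagonally dominant.

We prove that column-discounted GLCPs are solvable in deterministic *strongly polynomial* time. If, in addition, no column changes sign within a block, an explicit principal pivoting rule solves the problem from any starting basis with *at most $p$ pivots* and $O(p^2k)$ arithmetic operations. For D-matrices, off-diagonal column sums at most $1$ still allow $p$ pivots and strongly polynomial time. Column sums at most $1+\varepsilon$, for any $\varepsilon>0$, already make the problem as hard as the unrestricted D-matrix GLCP.

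As an application, we solve in strongly polynomial time the turn-based stochastic games in which every action has a positive stopping probability and all transition probabilities are bounded entrywise by those of one Markov chain. The stopping probabilities may be arbitrarily small.

## 1 Introduction

The *Generalized Linear Complementarity Problem* (GLCP) of Cottle and Dantzig [5] attaches a block of linear constraints to each variable, where the standard LCP attaches one. Svensson and Vorobyov [16] singled out the *D-matrix*, or *discounted*, GLCPs, whose matrices are nonnegative, bipartite, and strictly row diagonally dominant. They showed that this class subsumes stopping simple stochastic games, and solved it with an expected subexponential number of switches.

Dominance of a block matrix is defined through its square representative submatrices, so one may equally well require it in the columns. For a square matrix of order $k$ this changes nothing. Up to scaling, both conditions describe the H-matrices with positive diagonal, whose LCPs Pang and Chandrasekaran [15] solve with at most $k$ pivots. For larger blocks the two conditions differ, and row dominance brings in the games. How hard is the problem under column dominance?

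We show that under column dominance the linear pivot bound survives. Let the matrix have $p$ rows and $k$ columns, and let all its representative submatrices have a positive diagonal and strict column diagonal dominance.

1. If no column changes sign within a block, a simple ratio rule solves the GLCP with at most $p$ pivots and $O(p^2k)$ operations (Theorem 6.3). The sign condition holds for D-matrices, Z-matrices, and all square matrices. For blocks of bounded size the cost is $O(k^3)$, the order of one Gaussian elimination.
2. For arbitrary signs, $p$ pivots still suffice. They are harder to find, and the resulting strongly polynomial algorithm uses $O(p^4k\log p)$ operations (Theorem 8.2).

For D-matrices we also treat weak column dominance, and show that relaxing the column bound by any $\varepsilon>0$ gives back the unrestricted problem (Section 9). We do not obtain a strongly polynomial algorithm for that problem.

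The analysis in [16] rests on the growth of the value of the current strategy. We use a different monotonicity: every pivot replaces a row by one with strictly smaller slack *at the unknown solution*. A discarded row therefore never returns. To prove this, we enclose the solution in a box on which the entering row is everywhere better than the leaving one.

Polynomial time in the bit model is already available for our class. The recent preprint [14] gives polynomial algorithms for maximum-norm contractions and turn-based stochastic games; see also the account in [2]. Contractions in the $1$-norm are treated in [4, 7]. The operation counts of these contraction algorithms grow with the required precision. Strongly polynomial algorithms are known for linear programming [14], and hence for one-player problems, for a fixed discount factor [17, 9, 1], and for deterministic discounted games [10]. Our class allows two players, random transitions, and discounts arbitrarily close to one at the same time.

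The linear pivot bounds of [15, 8, 3] concern square problems. The usual conversion of a GLCP into a square LCP [13] repeats columns and so destroys dominance. The spectral form of our condition (Proposition 3.3) appears in work on uniqueness and error bounds for vertical LCPs [18]. We know of no earlier strongly polynomial algorithm, or polynomial pivot bound, for GLCPs satisfying it.

Three ingredients come from earlier work. Our pivot weights extend the covering vector of [15]. Discarding actions by means of upper and lower bounds on the solution goes back to MacQueen [11]. The search in Section 8 is an instance of Megiddo's parametric method [12].

**Outline.** Sections 2 and 3 define the problem and the matrix class. After two lemmas on boxes, we describe the pivoting rule and prove its monotonicity. Sections 7 and 8 remove the sign restriction. We then locate the threshold for D-matrices, show that a related condition on one player's blocks is enough, and apply the results to games.

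## 2 GLCPs and Max Systems

A *vertical block matrix* is a real $p\times k$ matrix $N$ whose rows are partitioned into $k$ nonempty blocks. If row $b$ lies in block $i$, then $N_{bi}$ is its *diagonal entry*. A *representative submatrix* is a $k\times k$ matrix whose $i$-th row comes from block $i$, for every $i$.

**Definition 2.1 (GLCP)** *Given a vertical block matrix $N$ and $q\in\mathbb R^p$, find $z\in\mathbb R^k$ such that $w=q+Nz$ satisfies*

$$\min\bigl(\{z_i\}\cup\{w_b: b\text{ in block }i\}\bigr)=0,\qquad i=1,\dots,k.\tag{1}$$

Condition (1) combines nonnegativity and complementarity. We will work with the following fixed point form.

**Definition 2.2 (Max System)** *A max system consists of disjoint nonempty sets of rows $R_1,\dots,R_k$, called blocks, with $m$ rows in total, and an affine function $f_b(z)=r_b+B_bz$ for each row $b$. A solution is a fixed point of the map $F$ given by*

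$$F_i(z)=\max_{b\in R_i}f_b(z),\qquad i=1,\dots,k.$$

A GLCP with positive diagonal entries is equivalent to a max system with $m=p+k\le 2p$ rows. The block $R_i$ contains the zero function and, for each row $b$ in block $i$ of $N$, the function

$$f_b(z)=z_i-(q_b+N_bz)/N_{bi}.$$

Multiplying rows of $(N,q)$ by positive numbers does not change this system.

**Notational Conventions.** Inequalities, absolute values, and maxima of vectors are taken coordinatewise. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$, use $\mathbf 1$ for the all-ones vector, and use $\rho$ for the spectral radius. An algorithm is *strongly polynomial* if it performs a number of arithmetic operations and comparisons polynomial in $m$ and, on rational input, produces only numbers of length polynomial in the input length. □

**Definition 2.3** *A vector $d>0$ is a* discount vector *of a max system if $|B_b|\,d<d_i$ for all $i$ and all $b\in R_i$.*

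If $d$ is a discount vector, then $F$ is a contraction in the norm $\max_i|z_i|/d_i$. The system thus has a unique solution, always denoted $z^*$. The same holds for every subsystem that keeps at least one row of each block. The *slack* of a row $b\in R_i$ is

$$s_b=z_i^*-f_b(z^*)\ge 0.$$

Slacks are used only in the analysis.

## 3 Column-Discounted Matrices

We first recall the class from [16].

**Definition 3.1 (D-Matrix)** *A vertical block matrix is a* D-matrix *if it is nonnegative, its diagonal entries equal $1$, and the off-diagonal entries of each row sum to less than $1$. Moreover, the indices $1,\dots,k$ are divided between players MAX and MIN so that an off-diagonal entry in block $i$ and column $j$ vanishes unless $i$ and $j$ have different owners.*

For a D-matrix, $\mathbf 1$ is a discount vector. The class studied in this paper is the following.

**Definition 3.2 (Column-Discounted Matrix)** *A vertical block matrix is* column-discounted *if every representative submatrix $M$ satisfies*

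$$M_{jj}>\sum_{i\ne j}|M_{ij}|,\qquad j=1,\dots,k.$$

No sign pattern is imposed off the diagonal. Although there may be exponentially many representative submatrices, the condition is governed by a single square matrix. The *envelope* of a max system is the $k\times k$ matrix $A$ with rows

$$A_i=\max_{b\in R_i}|B_b|.$$

**Proposition 3.3** *Let $N$ have positive diagonal entries, and let $A$ be the envelope of its max system. The following are equivalent:*

1. *$N$ becomes column-discounted after its rows are multiplied by suitable positive numbers;*
2. *$\rho(A)<1$;*
3. *$I-A$ is nonsingular and $d=(I-A)^{-1}\mathbf 1$ is positive.*

**Proof.** A nonnegative matrix $A$ has $\rho(A)<1$ whenever $Ad<d$ or $\mu^TA<\mu^T$ for a positive vector $d$ or $\mu$. Conversely, $\rho(A)<1$ gives $(I-A)^{-1}=\sum_{t\ge0}A^t\ge I$. Hence 2 and 3 are equivalent.

Suppose that $N$ is column-discounted, and let $\mu_i$ be the least diagonal entry of block $i$. Fix a column $j$. Choose a row with diagonal entry $\mu_j$ from block $j$, and a row maximizing $|N_{bj}|$ from each other block. Dominance in this representative submatrix gives

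$$\mu_j>\sum_{i\ne j}\ \max_{b\text{ in block }i}|N_{bj}|\ \ge\ \sum_i\mu_iA_{ij}.$$

Thus $\rho(A)<1$. Since row scaling leaves $A$ unchanged, 1 implies 2.

If 2 holds, then $\mu^T=\mathbf 1^T(I-A)^{-1}$ is positive and $\mu^TA<\mu^T$. Scale each row of block $i$ to have diagonal entry $\mu_i$. In any representative submatrix, the absolute values of the off-diagonal entries of column $j$ now sum to at most $\sum_i\mu_iA_{ij}<\mu_j$. □

**Remark.** Membership in the class, up to row scaling, is therefore tested by solving one linear system. The resulting $d$ is a discount vector, so column dominance implies row dominance after scaling. The converse fails for blocks of size two. Take two blocks per player and two rows per block, one row with entry $0.9$ in the opponent's first column and the other with entry $0.9$ in the opponent's second column. This is a D-matrix with $\rho(A)=1.8$. □

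Our basic rule needs a condition on pairs of rows. Define the *spread* of two row vectors by

$$\operatorname{sp}(u,v)=\max\bigl(|u|,\,|v|,\,|u-v|\bigr).$$

**Definition 3.4 (Admissibility)** *A vector $d>0$ is* admissible *for a max system if*

$$\operatorname{sp}(B_a,B_b)\,d<d_i\qquad\text{for all }a,b\in R_i\tag{2}$$

*holds for every block $i$.*

Taking $a=b$ shows that an admissible vector is a discount vector.

Call a block matrix or a max system *sign-consistent* if, within each block, no column contains both a positive and a negative entry. A sign-consistent matrix with positive diagonal entries has a sign-consistent max system.

**Lemma 3.5** *If a max system is sign-consistent and $\rho(A)<1$, then $d=(I-A)^{-1}\mathbf 1$ is admissible.*

**Proof.** For $a,b\in R_i$, sign-consistency gives $\operatorname{sp}(B_a,B_b)=\max(|B_a|,|B_b|)\le A_i$, and $A_id=d_i-1$. □

## 4 Boxes: Enclosure and Separation

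Fix a discount vector $d$. For $\ell\in\mathbb R^k$ and $\theta\ge0$ consider the box

$$X(\ell,\theta)=\{z:\ \ell\le z\le\ell+\theta d\}.$$

On $X=X(\ell,\theta)$, an affine function $f$ with linear part $u$ has

$$\min_Xf=f(\ell)-\theta u^-d,\qquad \max_Xf=f(\ell)+\theta u^+d.\tag{3}$$

**Lemma 4.1 (Enclosure)** *If $\ell_i\le F_i(z)\le\ell_i+\theta d_i$ for all $i$ and all $z\in X(\ell,\theta)$, then $z^*\in X(\ell,\theta)$.*

**Proof.** The contraction $F$ maps this nonempty closed set into itself. □

The next lemma compares two functions at the same point, using only their extreme values.

**Lemma 4.2 (Separation)** *Let $f$ and $g$ be affine functions with linear parts $u$ and $v$, and let $X=X(\ell,\theta)$. Then for every $z\in X$,*

$$f(z)-g(z)\ \ge\ \max_Xf-\min_Xg-\theta\operatorname{sp}(u,v)\,d.$$

**Proof.** Put $y=z-\ell$ and $y'=\theta d-y$. Both vectors are nonnegative, and (3) gives

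$$\max_Xf-f(z)=u^+y'+u^-y,\qquad g(z)-\min_Xg=v^+y+v^-y'.$$

The sum of these two quantities is $(u^++v^-)y'+(u^-+v^+)y$. Depending on the signs, the $j$-th coordinate of $u^++v^-$ is $|u_j|$, $|v_j|$, $|u_j-v_j|$, or $0$. The same holds for $u^-+v^+$. Hence the sum is at most $\operatorname{sp}(u,v)(y+y')=\theta\operatorname{sp}(u,v)\,d$. □

## 5 Strategies, Gains, Weights, and the Ratio Rule

A *strategy* $\sigma$ selects a row $\sigma_i\in R_i$ in every block. For a GLCP this is a complementary basis. Unlike in [16], it fixes the choices of both players. Let $B_\sigma$ and $r_\sigma$ collect the selected rows, and put

$$z^\sigma=(I-B_\sigma)^{-1}r_\sigma .$$

A *pivot to* $b\in R_i$ replaces $\sigma_i$ by $b$.

**Definition 5.1 (Gains and Weights)** *Given an admissible vector $d$ and a strategy $\sigma$, let*

$$\alpha=(I-B_\sigma)^{-1}B_\sigma^-d,\qquad \beta=d-\alpha .$$

*The* gain *and the* weight *of a row $b\in R_i$ are, respectively,*

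$$\delta_b=f_b(z^\sigma)-z_i^\sigma,\qquad e_b=\beta_i-B_b^+\beta-B_b^-\alpha .$$

Selected rows have gain zero, and $z^\sigma=z^*$ exactly when no gain is positive. The weights do not depend on the constants $r_b$. The definition of $\alpha$ can be rewritten as

$$\alpha=B_\sigma^+\alpha+B_\sigma^-\beta.\tag{4}$$

**Lemma 5.2** *The vectors $\alpha$ and $\beta$ are nonnegative, and all weights are positive.*

**Proof.** The map $x\mapsto B_\sigma^+x+B_\sigma^-(d-x)$ has linear part $B_\sigma$, so it is a contraction. It maps $\{x:0\le x\le d\}$ into itself, because $|B_\sigma|d\le d$. By (4), its fixed point is $\alpha$. Hence $\alpha,\beta\ge0$.

Let $b\in R_i$ and $a=\sigma_i$. Using $\beta_i=d_i-\alpha_i$ and (4), we get

$$e_b=d_i-(B_a^++B_b^-)\alpha-(B_a^-+B_b^+)\beta\ \ge\ d_i-\operatorname{sp}(B_a,B_b)\,d\ >\ 0.\qquad\square$$

**Definition 5.3 (Ratio Rule)** *Start from any strategy. While some gain is positive, pivot to a row maximizing $\delta_b/e_b$ over all blocks, breaking ties arbitrarily.*

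**Remark.** Consider a square LCP with unit diagonal, at the basis $z=0$. There $\alpha=0$, and the weights of the rows of $N$ form the vector $\frac12(N+\bar N)d$, where $\bar N$ is the comparison matrix of $N$. This is the covering vector used in [15]. Definition 5.1 supplies such a vector afresh at every strategy. □

## 6 Monotonicity: Discarded Rows Never Return

**Theorem 6.1 (Monotonicity)** *Let $d$ be admissible. If the Ratio Rule replaces a row $a$ by a row $b$, then $s_b<s_a$.*

**Proof.** Let $a,b\in R_i$, and let $\theta=\delta_b/e_b>0$ be the maximal ratio. Put $\ell=z^\sigma-\theta\alpha$ and

$$X=X(\ell,\theta)=\{z:\ z^\sigma-\theta\alpha\le z\le z^\sigma+\theta\beta\}.$$

By (4), the selected row of each block $j$ satisfies

$$\min_Xf_{\sigma_j}=z_j^\sigma-\theta\bigl(B_{\sigma_j}^+\alpha+B_{\sigma_j}^-\beta\bigr)=\ell_j.\tag{5}$$

Every row $c\in R_j$ satisfies

$$\max_Xf_c=f_c(z^\sigma)+\theta\bigl(B_c^+\beta+B_c^-\alpha\bigr)=\ell_j+\theta d_j+(\delta_c-\theta e_c).\tag{6}$$

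By Lemma 5.2 and the choice of $\theta$, the last term in (6) is nonpositive, and it vanishes for $c=b$.

Equations (5) and (6) give $\ell_j\le F_j\le\ell_j+\theta d_j$ on $X$. Thus $z^*\in X$ by Lemma 4.1. They also give $\max_Xf_b-\min_Xf_a=\theta d_i$. Lemma 4.2, applied at $z^*$, now yields

$$s_a-s_b=f_b(z^*)-f_a(z^*)\ \ge\ \theta\bigl(d_i-\operatorname{sp}(B_a,B_b)\,d\bigr)\ >\ 0.\qquad\square$$

**Theorem 6.2** *Given an admissible vector, the Ratio Rule solves a max system from any initial strategy with at most $m-k$ pivots. It is strongly polynomial and uses $O(m^2k)$ operations.*

**Proof.** By Theorem 6.1, the rows successively selected in block $i$ have strictly decreasing slacks. So at most $|R_i|-1$ pivots occur in this block, and at most $m-k$ in total.

The first inverse $(I-B_\sigma)^{-1}$ costs $O(k^3)$ operations. A pivot changes one row of $I-B_\sigma$, so the inverse and the vectors $z^\sigma,\alpha,\beta$ are updated in $O(k^2)$ operations. The gains and weights cost another $O(mk)$.

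All these numbers are determined by the input and the current strategy. By Cramer's rule they have polynomial length, and the elimination can be organized so that intermediate results do too [6]. □

Combining this with Proposition 3.3 and Lemma 3.5, we obtain our first main result.

**Theorem 6.3** *A GLCP with a sign-consistent column-discounted $p\times k$ matrix is solved by the Ratio Rule, from any complementary basis, with at most $p$ pivots and $O(p^2k)$ operations.* □

**Remark.** As a function of $p$, the pivot bound cannot be improved. For $N=I$ and $q<0$, every method that changes one block at a time needs $p$ pivots from $z=0$. □

## 7 Arbitrary Signs: Averaging Restores Admissibility

In this section and the next we assume only $\rho(A)<1$, and we put $d=(I-A)^{-1}\mathbf 1$. Thus

$$d_i-A_id=1,\qquad i=1,\dots,k.\tag{7}$$

The spread of two rows of block $i$ can now be as large as $2A_i$, so $d$ need not be admissible. We remove the factor two by averaging every row with the currently selected one.

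Fix a strategy $\sigma$ with $z^\sigma\ne z^*$. For $b\in R_i$ let

$$g_b=\tfrac12(f_{\sigma_i}+f_b),\qquad C_b=\tfrac12(B_{\sigma_i}+B_b).$$

For $b,c\in R_i$, each of the vectors $C_b$, $C_b-C_c$, and $B_b-C_b$ is half the sum or half the difference of two original rows of block $i$. Hence

$$\operatorname{sp}(C_b,C_c)\le A_i,\qquad \operatorname{sp}(B_b,C_b)\le A_i.\tag{8}$$

**Definition 7.1 (Auxiliary System)** *For $\theta\ge0$, let $E(\theta)$ be the following max system in the unknown $\ell$:*

$$\ell_i=\max_{b\in R_i}\bigl(g_b(\ell)-\theta C_b^-d\bigr),\qquad i=1,\dots,k.$$

By (7) and (8), the vector $d$ is admissible for $E(\theta)$. So the Ratio Rule finds its unique solution $\ell(\theta)$. Write $X_\theta=X(\ell(\theta),\theta)$. By (3), the system says that

$$\ell_i(\theta)=\max_{b\in R_i}\ \min_{X_\theta}g_b.\tag{9}$$

The following function measures how far the *original* rows overshoot the upper sides of this box:

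$$h(\theta)=\max_i\ \max_{b\in R_i}\Bigl(\max_{X_\theta}f_b-\ell_i(\theta)-\theta d_i\Bigr).\tag{10}$$

**Lemma 7.2** *Let $\theta\ge 0$.*

1. *If $h(\theta)\le0$, then $z^*\in X_\theta$.*
2. *If $h(\theta)\ge0$ and $b\in R_i$ attains the maximum in (10), then $f_b-f_{\sigma_i}\ge2\theta$ on $X_\theta$.*
3. *We have $h(0)>0$, and $h(\theta)<0$ whenever $\theta>h(0)$.*

**Proof.** For $b\in R_i$ we have $g_b\le F_i$ everywhere. So (9) gives $F_i\ge\ell_i(\theta)$ on $X_\theta$. If $h(\theta)\le0$, then also $F_i\le\ell_i(\theta)+\theta d_i$ on $X_\theta$. Lemma 4.1 proves Claim 1.

In the situation of Claim 2, we have $\max_{X_\theta}f_b\ge\ell_i(\theta)+\theta d_i$, while (9) gives $\min_{X_\theta}g_b\le\ell_i(\theta)$. By Lemma 4.2, (8), and (7),

$$\tfrac12(f_b-f_{\sigma_i})=f_b-g_b\ \ge\ \theta d_i-\theta A_id=\theta\qquad\text{on }X_\theta.$$

For Claim 3, write $x=\ell(0)$. The system $E(0)$ reads

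$$x_i=\tfrac12\bigl(f_{\sigma_i}(x)+F_i(x)\bigr).\tag{11}$$

If $h(0)\le0$, then Claim 1 gives $x=z^*$. Then (11) gives $f_{\sigma_i}(z^*)=z_i^*$ for all $i$, contradicting $z^\sigma\ne z^*$. So $h(0)>0$. Moreover, by (11),

$$2h(0)=2\max_i\bigl(F_i(x)-x_i\bigr)=\max_i\ \max_{b\in R_i}\bigl(f_b(x)-f_{\sigma_i}(x)\bigr).\tag{12}$$

Next, $x$ belongs to every box $X_\theta$. Indeed, (9) shows that $\max_{b\in R_i}g_b\ge\ell_i(\theta)$ on $X_\theta$, and that every $b\in R_i$ satisfies

$$\max_{X_\theta}g_b=\min_{X_\theta}g_b+\theta|C_b|d\ \le\ \ell_i(\theta)+\theta d_i.$$

So Lemma 4.1, applied to the system $E(0)$, gives $x\in X_\theta$.

If now $h(\theta)\ge0$, then Claim 2 at the point $x$, together with (12), gives $2\theta\le2h(0)$. This completes the proof of Claim 3. □

At a zero of $h$, Claims 1 and 2 apply together, and Claim 3 shows that the zero is positive.

**Corollary 7.3** *If $h(\theta)=0$ and $b\in R_i$ attains the maximum in (10), then $s_b\le s_{\sigma_i}-2\theta<s_{\sigma_i}$.* □

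## 8 A Strongly Polynomial Algorithm

It remains to find a zero of $h$ exactly. We do not trace the path $\ell(\theta)$, and we do not need $h$ to be monotone. Following [12], we run the Ratio Rule on $E(\theta)$ for a whole interval of parameters, and shrink the interval whenever the next pivot depends on $\theta$.

**Lemma 8.1** *If $\rho(A)<1$ and $z^\sigma\ne z^*$, then a zero of $h$ exists and can be found in strongly polynomial time, with $O(m^3k\log m)$ operations.*

**Proof.** By Theorem 6.2, one evaluation of $h$ costs $O(m^2k)$ operations. We maintain a strategy $\tau$ of the auxiliary system and an interval $J=[\theta_-,\theta_+]$ with

$$\theta_-<\theta_+,\qquad h(\theta_-)\ge0>h(\theta_+).\tag{13}$$

Initially $\tau$ is arbitrary and $J=[0,2h(0)]$, which satisfies (13) by Lemma 7.2.

Only the constant terms of $E(\theta)$ depend on $\theta$. For fixed $\tau$, therefore, the weights are constant and the ratios $\lambda_b(\theta)=\delta_b(\theta)/e_b$ are affine in $\theta$. The selected rows have ratio zero, so $\max_b\lambda_b\ge0$. Repeat the following round.

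1. List, in increasing order, the endpoints of $J$ and the at most $m-1$ breakpoints of $\max_b\lambda_b$ inside $J$.
2. Bisect this list, evaluating $h$ at the middle element and keeping the half whose endpoints satisfy (13). After $O(\log m)$ evaluations two consecutive elements remain. Make them the endpoints of $J$.
3. Now one function $\lambda_b$ is maximal throughout $J$. If it is identically zero, stop. Otherwise pivot $\tau$ to $b$.

Whenever step 3 pivots, $\lambda_b$ is affine, nonnegative on $J$, and not identically zero. It is therefore positive in the interior of $J$. The intervals are nested and nondegenerate. So for any $\theta$ in the interior of the current interval, all the pivots made so far form a run of the Ratio Rule on $E(\theta)$. By Theorem 6.2, there are at most $m-k+1$ rounds. They use $O(m\log m)$ evaluations of $h$, which dominate the cost.

When the procedure stops, no gain is positive anywhere on $J$. So $\tau$ solves $E(\theta)$ for all $\theta\in J$, and $\ell(\theta)$ is a known affine function on $J$. By (3) and (10), $h$ is then the maximum of $m$ known affine functions on $J$. All of them are negative at $\theta_+$, and at least one is nonnegative at $\theta_-$. Each function that is nonnegative at $\theta_-$ has exactly one zero in $J$, and the largest of these zeros is a zero of $h$.

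Apart from $0$ and $2h(0)$, every parameter used is a crossing point of two affine functions whose coefficients are determined by the input, $\sigma$, and the current $\tau$. These coefficients have polynomial length and do not depend on earlier parameters. Hence all numbers have polynomial length. □

**Theorem 8.2** *A max system with $\rho(A)<1$ can be solved in deterministic strongly polynomial time, with $O(m^4k\log m)$ operations. In particular, every GLCP with a column-discounted $p\times k$ matrix can be solved in strongly polynomial time, with $O(p^4k\log p)$ operations.*

**Proof.** Start from any strategy $\sigma$. If $F(z^\sigma)=z^\sigma$, stop. Otherwise find a zero of $h$ by Lemma 8.1, pivot to the row given by Corollary 7.3, and repeat. Each such pivot strictly decreases the slack of the selected row in one block. So there are at most $m-k$ of them. Only the strategy is passed from one iteration to the next, so the lengths of numbers do not accumulate. The statement about GLCPs follows from Proposition 3.3. □

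## 9 For D-Matrices, Column Sum One is the Threshold

For a D-matrix $N$, let $\kappa(N)$ be the largest off-diagonal column sum in any representative submatrix. It equals the largest column sum of the envelope. Theorem 6.3 covers $\kappa(N)<1$. We now treat $\kappa(N)=1$, and then larger values.

**Theorem 9.1** *A sign-consistent max system that has a discount vector and satisfies $\rho(A)\le1$ can be solved in strongly polynomial time with at most $m-k$ pivots. In particular, a D-matrix GLCP with $\kappa(N)\le1$ can be solved in strongly polynomial time with at most $p$ pivots.*

**Proof.** For $0<\eta<1$, replace every $B_b$ by $(1-\eta)B_b$. By Lemma 3.5, the vector $(I-(1-\eta)A)^{-1}\mathbf 1$ is admissible for the perturbed system. We run the Ratio Rule for all sufficiently small $\eta$ at once.

The polynomials $\Delta_\sigma=\det(I-(1-\eta)B_\sigma)$ and $\Delta=\det(I-(1-\eta)A)$ have no zeros in $(0,1]$ and equal $1$ at $\eta=1$. So they are positive on this interval. By Cramer's rule,

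$$\hat\delta_b=\Delta_\sigma\delta_b\qquad\text{and}\qquad\hat e_b=\Delta_\sigma\Delta\,e_b$$

are polynomials in $\eta$ of degree at most $2k$. Their coefficients are found in strongly polynomial time by interpolation at $\eta=j/(2k+2)$, $j=1,\dots,2k+1$.

The rule needs only the signs of $\hat\delta_b$ and $\hat\delta_b\hat e_c-\hat\delta_c\hat e_b$. For small $\eta>0$, the sign of a nonzero polynomial is that of its lowest nonzero coefficient. There are finitely many strategies, so all these signs are constant on a common interval $(0,\eta_0)$. The simulated run is thus a run of the Ratio Rule for every $\eta$ in that interval.

After at most $m-k$ pivots it reaches a strategy $\sigma$ whose gains are all nonpositive on $(0,\eta_0)$. The original system has a discount vector, so $I-B_\sigma$ is nonsingular and the gains are continuous at $\eta=0$. Hence $z^\sigma$ solves the original system. □

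**Theorem 9.2** *For every rational $\varepsilon\in(0,1]$, a D-matrix GLCP with $k$ blocks reduces in strongly polynomial time to a D-matrix GLCP with $2k$ blocks and $\kappa\le1+\varepsilon$.*

**Proof.** Write the constraints of block $i$ as $w_b=q_b+z_i+U_bz$, where $U_b\ge0$ is the off-diagonal part. Let $\lambda=\max_bU_b\mathbf 1<1$, and set

$$t=\frac{\varepsilon}{k},\qquad c=1-\frac{t(1+\lambda)}{2},\qquad \gamma=\frac{1-t}{c},\qquad Q=\max\bigl(0,\max_b(-q_b)\bigr).$$

Then $0\le1-t<c<1$ and $0\le\gamma<1$. For each $i$ add a variable $z_i'$, owned by the opponent of the owner of $i$, with a block consisting of a single row. The new constraints are

$$\begin{aligned}\tilde w_b&=(tq_b-cQ)+z_i+cz_i'+tU_bz &&\text{for }b\text{ in block }i,\\ w_i'&=-Q+z_i'+\gamma z_i.\end{aligned}$$

The off-diagonal row sums are at most $c+t\lambda=1-t(1-\lambda)/2<1$ in the old blocks, and equal $\gamma<1$ in the new ones. So the new matrix is a D-matrix. In any representative submatrix, the off-diagonal sum is at most $\gamma+tk\le1+\varepsilon$ in the column of $z_j$, and equals $c<1$ in the column of $z_j'$.

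Let $z$ solve the original problem. Either $z_i=0$, or $z_i=-q_b-U_bz$ for some $b$ in block $i$. In both cases $0\le z_i\le Q$. Put $z_i'=Q-\gamma z_i\ge0$. Then $w_i'=0$. Since $1-c\gamma=t$, we also have $\tilde w_b=tw_b$. So $(z,z')$ solves the new problem. That problem has a unique solution, from which $z$ can be read off. □

Thus a strongly polynomial algorithm for $\kappa\le1+\varepsilon$, for a single $\varepsilon>0$, would give one for all D-matrix GLCPs.

## 10 A Condition on One Player is Enough

The algorithms of [16] switch in the blocks of MAX and leave those of MIN to a subroutine. In that setting we need condition (2) only for MAX.

Call a max system a *two-player system* if there are signs $\chi_i=+1$ (for $i\in$ MAX) and $\chi_i=-1$ (for $i\in$ MIN) such that

$$\chi_i\chi_jB_{bj}\ge0\qquad\text{for all }i,j\text{ and all }b\in R_i.$$

Such systems are sign-consistent, and they include those of D-matrix GLCPs.

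In this section $\sigma$ selects rows only in the MAX blocks. We write $z^\sigma$ for the solution of the subsystem consisting of these rows and all rows of MIN, and define gains as before. Given a discount vector, this subsystem is a Markov decision process in the variables $v_i=\chi_iz_i$. It is solved by the usual linear program: maximize $\sum_iv_i$ subject to $v_i\le\chi_ir_b+|B_b|v$ for all retained rows $b\in R_i$.

**Theorem 10.1** *Let $d$ be a discount vector of a two-player system, and suppose that (2) holds for every $i\in$ MAX. While some MAX row has positive gain, switch to a MAX row $b\in R_i$ maximizing $\delta_b/(d_i-|B_b|d)$. This solves the system after at most $\sum_{i\in\mathrm{MAX}}(|R_i|-1)$ switches.*

**Proof.** Let $\theta>0$ be the maximal ratio, and consider the box

$$X=\{z:\ 0\le\chi_j(z_j-z_j^\sigma)\le\theta d_j\text{ for all }j\}.$$

For $c\in R_j$, the extreme values of $f_c$ on $X$ are $f_c(z^\sigma)$ and $f_c(z^\sigma)+\chi_j\theta|B_c|d$.

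If $j\in$ MIN, then $F_j(z^\sigma)=z_j^\sigma$, so $z_j^\sigma-\theta d_j\le F_j\le z_j^\sigma$ on $X$. If $j\in$ MAX, then $\min_Xf_{\sigma_j}=z_j^\sigma$, and every $c\in R_j$ satisfies

$$\max_Xf_c=z_j^\sigma+\delta_c+\theta|B_c|d\ \le\ z_j^\sigma+\theta d_j,$$

with equality for $c=b$.

Hence $z^*\in X$ by Lemma 4.1, and $\max_Xf_b-\min_Xf_{\sigma_i}=\theta d_i$. Lemma 4.2 and (2) give $s_b<s_{\sigma_i}$, so no discarded MAX row returns. When no MAX gain is positive, $z^\sigma$ solves the whole system. □

**Remark.** The conditions on $d$ are homogeneous strict linear inequalities, so a suitable $d$, if one exists, is found by linear programming. The preprint [14] proves that linear programs can be solved in strongly polynomial time. With that algorithm as the subroutine, Theorem 10.1 gives a strongly polynomial algorithm as well. This is our only use of [14]. □

## 11 Application: Stochastic Games Dominated by a Markov Chain

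Consider a turn-based stochastic game with $k$ states, divided between MAX and MIN, and $m$ actions. An action $b$ at state $i$ pays $c_b$ to MAX and moves to state $j$ with probability $P_{bj}$. With the remaining probability $1-P_b\mathbf 1$ the game stops. If all stopping probabilities are positive, the values are the unique solution of

$$v_i=\max_{b\in R_i}(c_b+P_bv)\quad(i\in\mathrm{MAX}),\qquad v_i=\min_{b\in R_i}(c_b+P_bv)\quad(i\in\mathrm{MIN}),$$

and actions attaining the extrema form optimal strategies.

**Theorem 11.1** *Suppose that every action has a positive stopping probability.*

1. *Suppose that a nonnegative matrix $\Pi$ with $\rho(\Pi)\le1$, for instance a stochastic matrix, satisfies $P_b\le\Pi_i$ for every state $i$ and every action $b$ at $i$. Then the values and optimal strategies can be found in strongly polynomial time, with at most $m-k$ single switches by the two players together. If $\rho(\Pi)<1$, then $O(m^2k)$ operations suffice.*
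2. *Suppose instead that $\sum_j\max(P_{aj},P_{bj})<1$ for any two actions $a,b$ at the same MAX state. Then the game can be solved with at most $\sum_{i\in\mathrm{MAX}}(|R_i|-1)$ single switches of MAX and one linear program for each strategy visited.*

**Proof.** The substitution $z_i=\chi_iv_i$ gives a two-player system with $r_b=\chi_ic_b$ and $B_{bj}=\chi_i\chi_jP_{bj}$, for which $\mathbf 1$ is a discount vector. In the first case $0\le A\le\Pi$, so $\rho(A)\le\rho(\Pi)$. Theorem 9.1 applies, and if $\rho(\Pi)<1$ then so do Lemma 3.5 and Theorem 6.2. In the second case $\operatorname{sp}(B_a,B_b)=\max(P_a,P_b)$, and Theorem 10.1 applies with $d=\mathbf 1$. □

A typical instance of the first case is a blocking game on a random walk. The owner of each vertex chooses, from a list with prices, a nonempty set of exits to block. The game ends when the walk picks a blocked exit. The graph may contain arbitrary cycles, and blocked exits may have arbitrarily small positive probabilities.

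For a uniform discount factor $\gamma$, the condition in the second case says that the transition distributions of any two actions at a MAX state are at total variation distance less than $(1-\gamma)/\gamma$. The actions of MIN are unrestricted. The iteration bounds of [9, 1] for general discounted games grow with $1/(1-\gamma)$, whereas the bounds of Theorem 11.1 do not depend on the stopping probabilities.

## 12 Conclusions

Row and column diagonal dominance agree, up to scaling, for square matrices, but not for vertical block matrices. We have shown that strict column dominance with a positive diagonal makes the GLCP strongly polynomial. For sign-consistent matrices, a single ratio rule needs at most one pivot per row. Both results come from finding, at any strategy that is not yet a solution, a row with smaller slack at the solution than the selected row of its block.

For D-matrices, the bound $1$ on column sums cannot be relaxed to $1+\varepsilon$ without solving all D-matrix GLCPs in strongly polynomial time. For arbitrary signs, we leave open whether the parametric search can be avoided, so that the bound $O(p^2k)$ holds for the whole column-discounted class.

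## References

[1] M. Akian and S. Gaubert. Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953, 2013.

[2] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

[3] C. Chen and Y. Xia. Linear flip complexity of the Gauss–Southwell rule for absolute value equations. arXiv:2609.12763, 2026.

[4] F. Chen and C. Daskalakis. Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939, 2026.

[5] R. W. Cottle and G. B. Dantzig. A generalization of the linear complementarity problem. *Journal of Combinatorial Theory*, 8:79–90, 1970.

[6] J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B:241–245, 1967.

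[7] C. Fan and J. Kim. Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. arXiv:2612.20066, 2026.

[8] J. Foniok, K. Fukuda, B. Gärtner, and H.-J. Lüthi. Pivoting in linear complementarity: two polynomial-time cases. *Discrete and Computational Geometry*, 42:187–205, 2009.

[9] T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1), 2013.

[10] T. Lu, H. Xiao, and Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.

[11] J. MacQueen. A test for suboptimal actions in Markovian decision problems. *Operations Research*, 15:559–561, 1967.

[12] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4:414–424, 1979.

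[13] S. R. Mohan, S. K. Neogy, and R. Sridhar. The generalized linear complementarity problem revisited. *Mathematical Programming*, 74:197–218, 1996.

[14] OpenAI. Strongly polynomial linear programming. Preprint, 2026.

[15] J.-S. Pang and R. Chandrasekaran. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Mathematical Programming Study*, 25:13–27, 1985.

[16] O. Svensson and S. Vorobyov. A subexponential algorithm for a subclass of P-matrix generalized linear complementarity problems. DIMACS Technical Report 2005-20, June 2005.

[17] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36:593–603, 2011.

[18] C. Zhang, X. Chen, and N. Xiu. Global error bounds for the extended vertical LCP. *Computational Optimization and Applications*, 42:335–352, 2009.
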